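\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_\text{KL}}

\title{The Expected Softplus Bound Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference for logistic models requires the expectation of the softplus function under a Gaussian distribution. Komodromos, Evangelou and Filippi bounded this expectation by a finite alternating sum, using the Maclaurin series of the logarithm and two Gaussian integration formulas. They then used Gaussian tail asymptotics to show that the bound is exact in the limit. In this paper we obtain both results from one identity, whose proof needs only a completed square and a finite geometric sum. The identity expresses the truncation error as the integral of a function of constant sign, so no infinite series, alternating series estimate or tail asymptotics are required.
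\end{abstract}

\section{Introduction} \label{sec:introduction}

In a logistic model, each label $y_i \in \{0,1\}$ depends on a covariate vector $x_i$ through a latent function $f$,
\begin{equation*}
    \Pr(y_i = 1 \mid f) = \frac{1}{1 + e^{-f(x_i)}}, \qquad i = 1, \dots, n.
\end{equation*}
Given a prior $p$ on $f$, variational inference selects an approximate posterior $q$ by maximizing the Evidence Lower Bound (ELBO),
\begin{equation} \label{eq:elbo}
    \text{ELBO}(q) = \sum_{i=1}^n \E_q \left[ y_i f(x_i) - \log\big(1 + e^{f(x_i)}\big) \right] - \KL(q \,\|\, p).
\end{equation}
When $p$ and $q$ are Gaussian, everything in \eqref{eq:elbo} is explicit apart from terms of the form
\begin{equation} \label{eq:I}
    I = \E \left[ \log(1 + e^X) \right], \qquad X \sim N(\vartheta, \tau^2).
\end{equation}

The classical treatment of \eqref{eq:I} is due to \citet{Jaakkola2000}, who majorize the softplus function by a quadratic, at the price of one extra parameter per observation. \citet{Durante2019} later identified this construction with mean-field inference under Polya-Gamma augmentation.

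More recently, \citet{Komodromos2024} gave a sequence of upper bounds $\eta_l$ on $I$ that need no such parameters. Their proof centres $X$, separates $I$ into three half-line integrals, bounds two of these by a truncated Maclaurin series, and evaluates the result with two Gaussian integration formulas. A second argument, based on an asymptotic lemma for the terms of the sum, shows that the bounds converge to $I$. This is the only earlier proof of their theorem that we know of.

Related calculations appear elsewhere. The logarithmic series has been integrated over half-lines to compute the capacity of binary-input Gaussian channels \citep{Sason2006} and the entropy of the folded normal distribution \citep{Tsagris2014}. The latter paper also records the Laplace transform of $|X|$, which we rederive below. Closest to our argument is the work of \citet{Holmes2026} on approximating logit-normal moments. They write the decomposition of \citet{Komodromos2024} compactly as $\max(x,0) + \log(1 + e^{-|x|})$, differentiate its Maclaurin approximation, and observe that the resulting approximation of the sigmoid has a geometric remainder.

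\textbf{Contributions:} We give a shorter proof of the bound of \citet{Komodromos2024} and of its exactness in the limit. Rather than estimating $I$ and then integrating the estimate, we read every term of $\eta_l$ off a single generating function and compute $I - \eta_l$ exactly. The ingredients are classical, and the decomposition of the softplus function is the one used in the original proof. What is gained is that the logarithmic series, one of the two Gaussian integrations and the whole of the separate convergence argument are no longer needed.

\section{Proposal} \label{sec:method}

This section states the identity and its consequences, and then compares the two proofs.

\subsection{The Bound as an Identity}

Throughout, $\vartheta \in \R$, $\tau > 0$, and $\Phi$ denotes the standard normal distribution function. Put
\begin{align*}
    a_0 &= \frac{\tau}{\sqrt{2\pi}}\, e^{-\frac{\vartheta^2}{2\tau^2}} + \vartheta\, \Phi\left(\frac{\vartheta}{\tau}\right), \\
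    a_k &= \frac{1}{k} \left[
        e^{k\vartheta + k^2\tau^2/2}\, \Phi\left(-\frac{\vartheta}{\tau} - k\tau\right)
        + e^{-k\vartheta + k^2\tau^2/2}\, \Phi\left(\frac{\vartheta}{\tau} - k\tau\right)
    \right], \qquad k \geq 1,
\end{align*}
and let $S_K = a_0 + \sum_{k=1}^K (-1)^{k-1} a_k$. The bound in question is $\eta_l(\vartheta,\tau) = S_{2l-1}$. The following result contains Theorem 2.1 and Corollary 2.3 of \citet{Komodromos2024}. Its proof, in Section \ref{appendix:proof_bound} of the Appendix, relies on no other result of either paper.

\begin{theorem} \label{thrm:main}
Let $X \sim N(\vartheta, \tau^2)$ and $U = e^{-|X|}$. For every integer $K \geq 0$,
\begin{equation} \label{eq:identity}
    \E\left[\log(1 + e^X)\right] - S_K = \E \int_0^U \frac{(-u)^K}{1+u}\, du .
\end{equation}
In particular, $\E[\log(1+e^X)] \leq \eta_l(\vartheta, \tau)$ for every integer $l \geq 1$, and $S_K \to \E[\log(1+e^X)]$ as $K \to \infty$, uniformly in $\vartheta$ and $\tau$.
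\end{theorem}

Notably, convergence is obtained without studying the terms $a_k$. Their order $k^{-2}$, which is the content of Lemma 2.2 of \citet{Komodromos2024}, matters only for the rate. It too can be found without tail asymptotics, by the change of variable in Section \ref{appendix:limit}.

\begin{lemma} \label{lemma:terms}
Let $C = \sqrt{2/\pi}\,/\tau$. Then $a_k \leq C/k^2$ for all $k \geq 1$, and $k^2 a_k \to C e^{-\vartheta^2/(2\tau^2)}$ as $k \to \infty$.
\end{lemma}

The identity also determines the truncation error to within a factor of two (Section \ref{appendix:proof_error}).

\begin{corollary} \label{cor:error}
For every integer $K \geq 0$,
\begin{equation*}
    \frac{a_{K+1}}{2} \leq (-1)^K (I - S_K) \leq a_{K+1} \leq \frac{C}{(K+1)^2}.
\end{equation*}
\end{corollary}

\subsection{Applications to Classification}

In logistic regression and Gaussian process classification, $f(x_i) \sim N(\vartheta_i, \tau_i^2)$ under $q$. Let $\mathcal{F}_l(q)$ be the objective obtained from \eqref{eq:elbo} when each expected softplus is replaced by $\eta_l(\vartheta_i, \tau_i)$. Provided every $\tau_i > 0$, summing Corollary \ref{cor:error} over the observations gives
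\begin{equation*}
    \frac12 \sum_{i=1}^n a_{2l}(\vartheta_i, \tau_i)
    \leq \text{ELBO}(q) - \mathcal{F}_l(q)
    \leq \sum_{i=1}^n a_{2l}(\vartheta_i, \tau_i).
\end{equation*}

Furthermore, the proof of the bound uses only two properties of the polynomial $u^{2l-1}$: it is non-negative on $[0,1]$, and it equals $-1$ at $u=-1$. Any other polynomial with these properties yields a valid objective, as shown in Section \ref{appendix:proof_weights}. This replacement is the series acceleration device of \citet{Cohen2000}, here with a sign constraint.

\begin{corollary} \label{cor:weights}
Let $Q$ be a real polynomial with $Q(-1) = -1$ and $0 \leq Q \leq \varepsilon$ on $[0,1]$, and write $(1 + Q(u))/(1+u) = \sum_{k=1}^K c_k u^{k-1}$. Then
\begin{equation*}
    I \leq a_0 + \sum_{k=1}^K c_k a_k \leq (1 + \varepsilon) I .
\end{equation*}
For example, $a_0 + a_1 - \frac{17}{18} a_2 + \frac{2}{3} a_3 - \frac{2}{9} a_4$ is an upper bound on $I$ with relative error at most $1/288$, for all $\vartheta$ and $\tau$.
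\end{corollary}

\subsection{Proof Complexity}

Table \ref{tab:complexity} lists what each proof uses beyond the decomposition of the softplus function, which they share. The original proof quotes the Maclaurin inequality, the Gaussian exponential integral and the tail asymptotics as known facts. Section \ref{appendix:proof_bound} consists of three displays, and these include the derivation of its Gaussian formula.

\begin{table}[ht]
    \centering
    \caption{\textit{Ingredients of the two proofs.} The first three rows give the bound, and the last gives its exactness in the limit.}
    \label{tab:complexity}
    \vspace{0.5em}
    \small
    \begin{tabular}{l p{5.6cm} p{4.2cm}}
        \toprule
        Step & \citet{Komodromos2024} & Section \ref{appendix:proof_bound} \\
        \midrule
        Terms $a_k$, $k \geq 1$ & Gaussian exponential integral & Gaussian exponential integral \\
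        Term $a_0$ & A second integration, using the derivative of the density & Slope of the same formula \\
        Inequality & Maclaurin series of the logarithm with its truncation inequality & Finite geometric sum \\
        \midrule
        Convergence & Even-order lower bounds, tail asymptotics of $\Phi$, and a lemma on $a_k$ & Read off the same identity \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Discussion} \label{sec:discussion}

We have shown that the bound of \citet{Komodromos2024} and its convergence both follow from the identity \eqref{eq:identity}. The sign of the right-hand side gives the former, and its size gives the latter.

However, the original proof of the inequality is already short. For the inequality alone the saving is modest, and our argument streamlines the original idea rather than replacing it with an unrelated one. Some overlap is unavoidable. As $\tau \to 0$, \eqref{eq:moments} gives $a_0 \to \max(\vartheta, 0)$ and $k a_k \to e^{-k|\vartheta|}$, while $I \to \log(1 + e^\vartheta)$. Hence every proof of the bound also establishes $\log(1+u) \leq \sum_{k=1}^{2l-1} (-1)^{k-1} u^k / k$ on $(0,1]$. Our proof spends one display on this scalar fact and one integral on the Gaussian distribution. The larger saving concerns exactness in the limit, which now takes a single sentence.

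Finally, normality serves only to evaluate $\E[\max(X,0)]$ and $\E[e^{-k|X|}]/k$. With these expectations in place of $a_0$ and $a_k$, both \eqref{eq:identity} and Corollary \ref{cor:weights} hold for every integrable $X$. They therefore apply to any variational family in which these quantities can be computed.

\appendix

\section{Proofs} \label{appendix:proofs}

\subsection{Proof of Theorem \ref{thrm:main}} \label{appendix:proof_bound}

\begin{proof}
Let $p_\vartheta$ be the $N(\vartheta, \tau^2)$ density and $X_+ = \max(X,0)$. Completing the square gives $e^{tx} p_\vartheta(x) = e^{t\vartheta + t^2\tau^2/2}\, p_{\vartheta + t\tau^2}(x)$, so for all real $t$,
\begin{equation*}
    G_\vartheta(t) := \E\left[ e^{tX} \mathbf{1}_{\{X > 0\}} \right]
    = e^{t\vartheta + t^2\tau^2/2}\, \Phi\left( \frac{\vartheta}{\tau} + t\tau \right).
\end{equation*}
This generating function is finite everywhere, so it may be differentiated under the expectation. Using also $-X \sim N(-\vartheta, \tau^2)$, we read off
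\begin{equation} \label{eq:moments}
    a_0 = G_\vartheta'(0) = \E[X_+], \qquad
    k a_k = G_{-\vartheta}(-k) + G_\vartheta(-k) = \E[U^k] \quad (k \geq 1).
\end{equation}
Since $1 + e^X = e^{X_+}(1+U)$, the term $a_0$ cancels in $I - S_K$, and summing a finite geometric progression leaves
\begin{equation*}
    I - S_K
    = \E\left[ \log(1+U) + \sum_{k=1}^K \frac{(-U)^k}{k} \right]
    = \E \int_0^U \left( \frac{1}{1+u} - \sum_{k=0}^{K-1} (-u)^k \right) du
    = \E \int_0^U \frac{(-u)^K}{1+u}\, du .
\end{equation*}
As $0 < U \leq 1$, the last integral is negative for $K = 2l-1$, and at most $1/(K+1)$ in absolute value for every $K$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:terms}} \label{appendix:limit}

\begin{proof}
By \eqref{eq:moments} and the substitution $y = kx$,
\begin{equation*}
    k^2 a_k = k \int_\R e^{-k|x|}\, p_\vartheta(x)\, dx = \int_\R e^{-|y|}\, p_\vartheta(y/k)\, dy .
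\end{equation*}
This is at most $2 \max p_\vartheta = C$, and by dominated convergence it tends to $2 p_\vartheta(0) = C e^{-\vartheta^2/(2\tau^2)}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:error}} \label{appendix:proof_error}

\begin{proof}
The denominator in \eqref{eq:identity} lies in $[1,2]$, and $\E \int_0^U u^K du = a_{K+1}$ by \eqref{eq:moments}. This gives the first two inequalities, and Lemma \ref{lemma:terms} gives the third.
\end{proof}

\subsection{Proof of Corollary \ref{cor:weights}} \label{appendix:proof_weights}

\begin{proof}
The quotient $(1+Q(u))/(1+u)$ is a polynomial because $Q(-1) = -1$. By \eqref{eq:moments} and $I = a_0 + \E[\log(1+U)]$,
\begin{equation*}
    a_0 + \sum_{k=1}^K c_k a_k - I = \E \int_0^U \frac{Q(u)}{1+u}\, du .
\end{equation*}
The right-hand side lies between $0$ and $\varepsilon\, \E[\log(1+U)] \leq \varepsilon I$.

For the example take $Q(u) = u(1-u)(1-2u)^2/18$, an affine transform of the fourth Chebyshev polynomial on $[0,1]$. Then
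\begin{equation*}
    1 + Q(u) = (1+u)\left( 1 - \tfrac{17}{18} u + \tfrac23 u^2 - \tfrac29 u^3 \right).
\end{equation*}
For $u \in [0,1]$ put $v = u(1-u) \in [0, \tfrac14]$. Then $Q(u) = v(1-4v)/18$, which lies in $[0, \tfrac{1}{288}]$.
\end{proof}

\end{document}
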